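# Mutual Independence from Random Bipartitions: A Sharp Logarithmic Law for the Uniform Fourier Dependence Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform Fourier dependence measure (UFDM) of two random vectors is the largest gap between their joint characteristic function and the product of the marginal ones. We determine how well this two-block quantity controls the mutual independence of $k$ vectors. We prove that the uniform Fourier distance from their joint law to the set of product laws lies between $1/3$ and $C\log k$ times the average UFDM across a uniformly random bipartition. The constant $C$ is absolute, and nothing is assumed about moments, densities or dimensions. A suitable fixed list of $O(\log k)$ bipartitions also suffices. The factor $\log k$ replaces the factor $k-1$ given by telescoping, and it is optimal even when every bipartition is examined. The approximating law cannot in general be the product of the marginals, and we obtain it by a variational argument. The same inequality holds for the Kolmogorov distance, where the logarithm is again optimal. On compact metric spaces, it holds for all integral probability metrics built from conjugation-closed unital semigroups of continuous functions bounded by one.

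**Keywords:** mutual independence; IPM; characteristic functions; uniform norm; product measures; stability

## 1. Introduction

Many dependence measures compare two random vectors, whereas independent component analysis, the checking of causal models and the learning of disentangled representations concern many vectors at once. Exact mutual independence reduces easily to two-block statements. Data and optimisation algorithms, however, deliver only approximate independence, and the usual reduction multiplies the error by the number of vectors.

Daniušis, Juneja, Kuzma and Marcinkevičius [1] proposed UFDM for two vectors, established its invariances, and named a multivariate generalisation as future work. We give a generalisation that uses only two-block evaluations, and we find the exact order of the loss in passing from two blocks to $k$. Section 2 reviews earlier work, Section 3 states the results, Section 4 compares alternative constructions, and Section 5 concludes. The proofs are in Appendix A. The contributions are as follows:

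- **A logarithmic law.** If the average UFDM across a uniformly random bipartition is $\varepsilon$, the joint characteristic function is uniformly within $C\varepsilon\log k$ of that of $k$ independent vectors (Theorem 1). This order is optimal (Theorem 2), and $\Theta(\log k)$ bipartitions are necessary and sufficient (Corollary 1).
- **A general principle.** The proof uses only the multiplicative structure of the test functions (Theorem 3). It therefore also covers distribution functions and, on finite alphabets, Rosenblatt's mixing coefficient (Corollary 2).

### 1.1. IPM Framework

Let $k\ge2$, $[k]=\{1,\dots,k\}$ and $\Omega=\Omega_1\times\dots\times\Omega_k$. Let $\mathcal G_j$ be a set of measurable functions from $\Omega_j$ to the closed unit disc that contains $1$ and is closed under products and complex conjugation. Let $\mathcal G$ consist of the functions $g(x)=\prod_j g_j(x_j)$ with $g_j\in\mathcal G_j$. Writing $Pg=\int g\,dP$, we call

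$$\rho(P,Q)=\sup_{g\in\mathcal G}|Pg-Qg|$$

a *multiplicative* integral probability metric (IPM). A *cut* is a set $S\subseteq[k]$, and $g_S=\prod_{j\in S}g_j$. The dependence across $S$ and the distance to mutual independence are

$$D_S(P)=\sup_{g\in\mathcal G}|Pg-Pg_S\,Pg_{S^c}|,\qquad \operatorname{dist}(P)=\inf_{Q_1,\dots,Q_k}\rho(P,Q_1\otimes\dots\otimes Q_k), \tag{1}$$

where the $Q_j$ are probability measures.

### 1.2. Characteristic Functions

Let $X=(X_1,\dots,X_k)$, with $X_j\in\mathbb R^{d_j}$, have law $P$ and characteristic function (CF) $\phi$. Put $d=\sum_jd_j$. Let $\gamma_S$ be the vector $\gamma\in\mathbb R^d$ with its blocks outside $S$ set to zero. The characters $\mathcal G_j=\{e^{i\gamma_j^Tx_j}\}$ give $\rho(P,Q)=\sup_\gamma|\phi_P(\gamma)-\phi_Q(\gamma)|$ and

$$D_S(P)=\sup_\gamma|\phi(\gamma)-\phi(\gamma_S)\phi(\gamma_{S^c})|=\mathrm{UFDM}(X_S,X_{S^c}).$$

Unless stated otherwise, $\operatorname{dist}(X)=\operatorname{dist}(P)$ refers to this metric.

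## 2. Previous Work

The two-block quantity also appears as "$\epsilon$-dependence" in the stability theory of Bernstein's theorem; see Mahvari and Kramer [2], who follow Klebanov and Yanushkyavichyus. Three lines of work bear on the passage to $k$ blocks.

**Measures of mutual dependence.** One approach compares the joint law with the product of its marginals $P_j$, as in Csörgő's CF test [3] and dHSIC [4]. Distance multivariance [5] is a related construction. Another approach, due to Matteson and Tsay [6] and Jin and Matteson [7], sums the dependence of each vector on the later ones, or on all the others. In the uniform Fourier norm, telescoping gives

$$\operatorname{dist}(X)\le\rho\Big(P,\bigotimes_jP_j\Big)\le\min\Big\{(k+1)\operatorname{dist}(X),\ \sum_{j<k}\mathrm{UFDM}(X_j,X_{\{j+1,\dots,k\}})\Big\}. \tag{2}$$

Hence $\operatorname{dist}(X)\le(k-1)\max_SD_S$. We know of no earlier general bound with a sublinear factor.

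**The product test.** The closest earlier result is due to Harrow and Montanaro [8]. A pure quantum state that is nearly a product across a random cut is close to a fully product state, with constants independent of $k$. Beckey, Jeronimo and Wu [9] recently gave an optimal analysis of this test. Applied to the square root of a probability mass function, it gives an analogue of our theorem in Hellinger distance.

We borrow from [8] the plan of studying the nearest product through its first-order optimality, in a small-distance regime first. Their Hilbert space argument does not transfer. Small UFDM does not imply small Hellinger distance, and Theorem 2 shows that a bound independent of $k$ is false here.

**Nearly additive functions.** Kalton and Roberts [10] proved that a nearly additive set function is uniformly close to an additive one; see also [11]. Ribe's entropy-type function [12] shows that the corresponding statement fails on $\ell_1$, and it inspired our lower bound. Lemma A2 uses repeated crossover, which decorrelates $k$ coordinates in $O(\log k)$ rounds, as in the recombination dynamics of Rabani, Rabinovich and Sinclair [13].

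### Motivation

If all cuts have small UFDM, then $\log\phi$ is nearly additive wherever $\phi$ is not small. Two difficulties remain. First, $\phi$ can vanish, and the hypothesis says nothing about $\log\phi$ near its zeros. Second, a factorisation $\phi\approx\prod_jf_j$ describes independent random vectors only if every $f_j$ is positive definite. The marginal CFs are positive definite, but their product can be too far away by a factor of order $k$ (Section 4).

## 3. Proposed Measure

A probability distribution $\mu$ on cuts is *$p$-separating* if, for all $j\ne l$, a cut drawn from $\mu$ contains exactly one of $j,l$ with probability at least $p$. The uniform distribution on all cuts is $1/2$-separating.

**Definition 1.** *The multivariate UFDM associated with $\mu$ is*

$$\mathrm{UFDM}_\mu(X)=\sum_S\mu(S)\,\mathrm{UFDM}(X_S,X_{S^c}).$$

**Theorem 1.** *For every $p\in(0,1]$ there is a constant $C_p$ with the following property. For all $k\ge2$, all dimensions $d_1,\dots,d_k$, every law of $X$ and every $p$-separating $\mu$,*

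$$\tfrac13\,\mathrm{UFDM}_\mu(X)\ \le\ \operatorname{dist}(X)\ \le\ C_p\,(\log k)\,\mathrm{UFDM}_\mu(X). \tag{3}$$

**Proof.** See Appendix A.4. □

By (2) and (3), for such $\mu$ the measure vanishes exactly under mutual independence. It also inherits the structural properties in [1, Theorem 1]. It lies in $[0,1]$ and does not increase under linear dimension reduction of a block. It is unchanged by invertible affine maps of a block, and by augmenting a block with noise independent of $X$.

**Theorem 2.** *For every $k\ge4$ and $0<\varepsilon\le1/2$ there are jointly symmetric stable scalar variables $X_1,\dots,X_k$ such that*

$$\max_S\mathrm{UFDM}(X_S,X_{S^c})\le\varepsilon\qquad\text{and}\qquad\operatorname{dist}(X)\ge\tfrac1{30}\min\{1,\varepsilon\log k\}.$$

**Proof.** See Appendix A.5. □

Thus the largest distance to independence among laws whose cuts all have UFDM at most $\varepsilon$ is of exact order $\min\{1,\varepsilon\log k\}$. As $k\to\infty$, a bound $\varepsilon_k$ on all cuts forces $\operatorname{dist}(X)\to0$ if and only if $\varepsilon_k\log k\to0$.

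**Corollary 1.**

1. *There is a list of $\lceil16\log k\rceil$ cuts, depending only on $k$, whose uniform distribution satisfies (3) with an absolute constant. If $\mu$ is supported on fewer than $\log_2k$ cuts, the upper bound fails for every finite factor.*
2. *For each $q<1/2$ there is $c_q>0$ such that, for all $k$ and $X$, a single uniformly random cut satisfies $\mathrm{UFDM}(X_S,X_{S^c})\ge c_q\operatorname{dist}(X)/\log k$ with probability at least $q$.*

**Proof.** See Appendix A.4. □

### 3.1. General Multiplicative IPMs

Theorem 1 is deduced from the following result.

**Theorem 3.** *Let the $\Omega_j$ be compact metric spaces, and let the classes $\mathcal G_j$ of Section 1.1 consist of continuous functions. For every Borel probability measure $P$ on $\Omega$ and every $p$-separating $\mu$,*

$$\tfrac13\sum_S\mu(S)D_S(P)\ \le\ \operatorname{dist}(P)\ \le\ C_p(\log k)\sum_S\mu(S)D_S(P), \tag{4}$$

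*where $C_p$ depends only on $p$. The infimum in (1) is attained.*

**Proof.** See Appendices A.1–A.3. □

**Corollary 2.** *Let $\mu$ be $p$-separating.*

1. *Inequality (4) holds for every law on $\mathbb R^k$ when $\rho$ is the Kolmogorov distance, that is, when $\mathcal G_j=\{\mathbf 1_{(-\infty,t]}:t\le\infty\}$. The bounds of Theorem 2 hold in this metric for suitable binary variables.*
2. *If the $X_j$ take finitely many values, there are probability measures $Q_j$ such that, for all sets $A_j$,*
$$\Big|\Pr(X_1\in A_1,\dots,X_k\in A_k)-\prod_jQ_j(A_j)\Big|\le C_p(\log k)\sum_S\mu(S)\,\alpha(X_S,X_{S^c}).$$
*Here $\alpha(Y,Z)=\sup_{A,B}|\Pr(Y\in A,Z\in B)-\Pr(Y\in A)\Pr(Z\in B)|$ is Rosenblatt's coefficient.*

**Proof.** See Appendix A.5. □

**Interpretation of the proof.** Let $Q$ be a nearest product law, at a small distance $\delta$, and let $\varepsilon$ bound the dependence across the cuts.

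- Optimality of $Q$ gives a test function $T$ with $(P-Q)T\gtrsim\delta$ whose additive (Hájek) projection $LT$ is, up to an arbitrarily small error, nonpositive everywhere.
- $O(\log k)$ rounds of crossover show that $P-Q$ acts on $T$ almost as it acts on $N\cdot LT$, for an explicit bounded weight $N$.
- A Fejér kernel makes $N$ nonnegative. Then $(P-Q)(N\cdot LT)$ is essentially nonpositive, which forces $\delta\lesssim\varepsilon\log k$.

A continuity argument removes the assumption that $\delta$ is small.

### 3.2. Estimation

Empirical CFs need not converge uniformly on $\mathbb R^d$, so [1] restricts the frequencies to a ball. We use a Gaussian window, which preserves product structure. Fix $\sigma>0$ and let $X^\sigma=X+\sigma G$, with $G$ an independent standard Gaussian vector. The blocks of $X^\sigma$ are mutually independent exactly when those of $X$ are. For a sample with empirical CF $\phi_n$, put

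$$M_n=\sum_S\mu(S)\sup_\gamma e^{-\sigma^2\|\gamma\|^2/2}\,|\phi_n(\gamma)-\phi_n(\gamma_S)\phi_n(\gamma_{S^c})|.$$

**Proposition 1.** *Let $\mathbb E\|X\|<\infty$, let $\mu$ be $p$-separating, and let $0<\beta<1$. Suppose that at most $\zeta n$ of $n$ i.i.d. observations are replaced arbitrarily before $M_n$ is computed. With probability at least $1-\beta$,*

$$\tfrac13M_n-e_n\le\operatorname{dist}(X^\sigma)\le C_p(\log k)M_n+e_n,$$

*where, for an absolute constant $C$,*

$$e_n=2\zeta+C\sqrt{\frac{d\log(2+n\mathbb E\|X\|/\sigma)+\log(1/\beta)}{n}}.$$

**Proof.** See Appendix A.6. □

Rejecting mutual independence when $M_n>3e_n$ therefore has level at most $\beta$. Its power is at least $1-\beta$ whenever $\operatorname{dist}(X^\sigma)>(3C_p\log k+1)e_n$.

## 4. Examples

Say that a functional $F$ approximates the distance to independence with *distortion* $ab$ if $F/a\le\operatorname{dist}\le bF$ for all laws. By Theorem 1, $\mathrm{UFDM}_\mu$ has distortion $O(\log k)$ for fixed $p$. We compare it with other constructions, using scalar blocks and $k\ge8$.

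**Distributions analysed.** Let $R_q$ put mass $q$ at $(1,\dots,1)$ and mass $1-q$ at the origin. Every nontrivial cut has $D_S(R_q)=4q(1-q)$. Comparison with the point mass at the origin gives $\operatorname{dist}(R_q)\le2q$.

Let $R'$ be uniform on the $k$ standard basis vectors. With $q=1/k$,

$$D_{\{j\}}(R')=q(1-q)\sup_\gamma|e^{i\gamma_j}-1|\,\Big|1-\frac1{k-1}\sum_{l\ne j}e^{i\gamma_l}\Big|=4q(1-q).$$

For $|S|=\lfloor k/2\rfloor$ and $s=|S|/k$, the frequency $(\pi,\dots,\pi)$ gives $D_S(R')\ge4s(1-s)\ge0.9$. Hence $\operatorname{dist}(R')\ge0.3$, because $D_S\le3\operatorname{dist}$ for every cut (Appendix A.1).

**Product of the marginals.** At $(\pi,\dots,\pi)$, the CF of $R_{1/k}$ has modulus at least $1-2/k$, while the product of its marginal CFs is $(1-2/k)^k\le e^{-2}$. So $\rho(P,\bigotimes_jP_j)\ge1/2$ for a law with $\operatorname{dist}(P)\le2/k$. The infimum in Theorem 1 therefore cannot be replaced by the product of the marginals.

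**One block against the rest.** The laws $R_{1/k}$ and $R'$ have identical values of $D_{\{1\}},\dots,D_{\{k\}}$. Every function of these $k$ values thus has distortion at least $0.15k$.

**All cuts together.** Let $F$ be any nondecreasing function of the values $(D_S)_{S\subseteq[k]}$, and take $\varepsilon=1/\log k$. The law $P$ of Theorem 2 has $D_S(P)\le D_S(R_\varepsilon)$ for all $S$. Hence

$$\tfrac1{30}\le bF(P)\le bF(R_\varepsilon)\le2ab\,\varepsilon,$$

so the distortion is at least $(\log k)/60$. No monotone use of all the cuts improves on the $O(\log k)$ cuts of Corollary 1 by more than a constant factor.

## 5. Conclusions

**Results.** Averaged over a uniformly random cut, two-block UFDM determines the uniform Fourier distance to mutual independence within a factor $O(\log k)$, for every distribution. Both this factor and the number of cuts needed are of exact order $\log k$. The same factor is optimal for the Kolmogorov distance.

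**Limitations.** The constant $C_p$ produced by the proof is very large. The theorem settles the order of growth, but it does not improve (2) numerically at practical values of $k$. The results concern global suprema. A gradient method such as that of [1] gives a lower bound on $M_n$, which preserves the level of the test in Section 3.2 but not its power guarantee. We give no efficient algorithm for finding the product law.

**Future work and potential applications.** We do not know whether $\operatorname{dist}\le C\sum_SD_S$ holds for every family of cuts that separates each pair at least once, such as the $\lceil\log_2k\rceil$ cuts given by binary digits. In independent component analysis and representation learning, $\mathrm{UFDM}_\mu$ offers a mutual independence penalty with logarithmically many two-block terms.

## Appendix A

### Appendix A.1. Preliminaries

Appendices A.1–A.3 use the setting of Theorem 3. Since $g_S\in\mathcal G$, we have $|D_S(P)-D_S(Q)|\le3\rho(P,Q)$. Also $D_S(Q)=0$ for a product law $Q$. Hence $D_S(P)\le3\operatorname{dist}(P)$ for every multiplicative IPM, which proves the lower bounds in (3) and (4).

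For the upper bound, let $\bar\varepsilon=\sum_S\mu(S)D_S(P)$. By Markov's inequality, $\mu$ conditioned on $\{D_S\le2\bar\varepsilon/p\}$ is $p/2$-separating. After renaming $p$ and $\mu$, it suffices to prove $\operatorname{dist}(P)\le C\varepsilon\log k$ under the assumption

$$D_S(P)\le\varepsilon\quad\text{for every $S$ in the support $\mathcal S$ of a $p$-separating $\mu$.} \tag{H}$$

Constants $C$ may change from line to line. They depend only on $p$ and on the parameter $K$ below.

**The algebras.** Let $\mathcal A_j$ consist of the functions $w_j=\sum_nc_ng_n$ with $g_n\in\mathcal G_j$ and $\sum_n|c_n|<\infty$. Let $\|w_j\|$ be the infimum of $\sum_n|c_n|$ over such representations. This is a Banach algebra in which conjugation is an isometry, $\|1\|=1$, and $\sup|w_j|\le\|w_j\|$.

For a tuple $w=(w_1,\dots,w_k)$, we write $Pw$ for the integral of $\prod_jw_j(x_j)$. The tuple $w_S$ is obtained by replacing the entries outside $S$ by $1$. Fix a product law $Q=\bigotimes_jQ_j$ and put $\delta=\rho(P,Q)$. Multilinear expansion gives

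$$|Pw-Qw|\le\delta\prod_j\|w_j\|,\qquad|Pw-Pw_S\,Pw_{S^c}|\le\varepsilon\prod_j\|w_j\|\quad(S\in\mathcal S). \tag{A1}$$

Call $w$ *normalised* if $Q_jw_j=1$ for all $j$. For such a tuple put

$$v_j(w)=\|w_j\|-1\ge0,\qquad v(w)=\sum_jv_j(w),$$

so that $\prod_j\|w_j\|\le e^{v(w)}$. Let $\mathcal W_K$ be the set of normalised tuples with $v(w)\le K$. It is closed under entrywise conjugation and entrywise convex combinations.

A list of $m$ cuts divides $[k]$ into $2^m$ *cells*, some possibly empty, according to membership in each cut.

**Lemma A1.** *Let $v_1,\dots,v_k\ge0$ have sum $V$. There is a list of $m=\lceil(2/p)\log(1+V)\rceil$ cuts from $\mathcal S$ whose cells $B$ satisfy*

$$\sum_B\ \sum_{j\ne l\in B}v_jv_l<1.$$

*If all $v_j\le K$, each cell has total weight at most $K+1$. If all $v_j=1$, the list separates every pair and has length at most $C\log k$.*

**Proof.** For $m$ independent draws from $\mu$, the double sum has expectation at most $(1-p)^mV^2<1$. If all $v_j\le K$, the weight $x$ of a cell satisfies $x^2<1+Kx$, so $x\le K+1$. If all $v_j=1$, the double sum is an integer and must vanish. □

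### Appendix A.2. Approximate Linearity

The map $w\mapsto Pw$ has degree $k$. The next lemma shows that it is nevertheless almost affine on $\mathcal W_K$, with an error independent of the number of points averaged.

**Lemma A2.** *Assume (H), $K\ge1$ and $\delta\le e^{-K-1}/4$. Let $w^\nu\in\mathcal W_K$ be finitely many tuples, let $\lambda$ be a probability vector, and put $w^\lambda_j=\sum_\nu\lambda_\nu w^\nu_j$. Then*

$$\Big|Pw^\lambda-\sum_\nu\lambda_\nu Pw^\nu\Big|\le C(\delta^2+\varepsilon\log k).$$

**Proof.** *Step 1. A local logarithm.* For $w\in\mathcal W_{K+1}$, (A1) gives $|Pw-1|\le1/4$. Let $u(w)$ be the principal logarithm of $Pw$, so that $|u(w)|\le C\delta$. The logarithm is $3$-Lipschitz on the disc $|z-1|\le9/16$, which contains both $Pw$ and $Pw_SPw_{S^c}$. Hence

$$|u(w)-u(w_S)-u(w_{S^c})|\le\varepsilon':=3e^{K+1}\varepsilon\qquad(S\in\mathcal S). \tag{A2}$$

*Step 2. Extension past the zeros of $Pw$.* Consider any normalised $w$ with $\max_jv_j(w)\le K$. The total $v(w)$ may be large. Call a list $\mathbf s$ of cuts from $\mathcal S$ *admissible* for $w$ if $v(w_B)\le K+1$ for all its cells $B$, and then put

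$$u_{\mathbf s}(w)=\sum_Bu(w_B).$$

This does not depend on the order of the list. By (A2), appending a cut to an admissible list of length $m$ changes $u_{\mathbf s}(w)$ by at most $2^m\varepsilon'$. Extending the list to length $m'$ therefore changes it by at most $2^{m'}\varepsilon'$.

Using Lemma A1, fix for each $w$ an admissible list $\mathbf s(w)$ of length $m(w)$ with $2^{m(w)}\le2(1+v(w))^{2/p}$. Define $U(w)=u_{\mathbf s(w)}(w)$.

Given $S\in\mathcal S$, concatenate $\mathbf s(w)$, $\mathbf s(w_S)$, $\mathbf s(w_{S^c})$ and $S$ into one list $\mathbf t$. Its length $m'$ satisfies $2^{m'}\le16(1+v(w))^{6/p}$. Each cell of $\mathbf t$ lies in $S$ or in $S^c$, so $u_{\mathbf t}(w)=u_{\mathbf t}(w_S)+u_{\mathbf t}(w_{S^c})$. Consequently,

$$|U(w)-U(w_S)-U(w_{S^c})|\le3\cdot2^{m'}\varepsilon'\le C\varepsilon e^{2v(w)}. \tag{A3}$$

Next, $e^{U(w)}=\prod_BPw_B$ has modulus at most $e^{v(w)}$. Splitting one cell at a time and using (A1) gives

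$$|Pw-e^{U(w)}|\le2^{m(w)}\varepsilon e^{v(w)}.$$

Moreover, $|U(w)|\le C\delta\,2^{m(w)}$, and $|e^z-1-z|\le|z|^2\max\{1,|e^z|\}$ for complex $z$. Hence

$$|Pw-1-U(w)|\le C(\delta^2+\varepsilon)e^{2v(w)}. \tag{A4}$$

*Step 3. Crossover.* By Lemma A1, choose $S_1,\dots,S_r\in\mathcal S$ separating every pair, with $r\le C\log k$. For $0\le\ell\le r$, define a random tuple $W^\ell$ as follows. For each cell $B$ of the list $S_1,\dots,S_\ell$, draw an index $\nu_B\sim\lambda$ independently, and put $W^\ell_j=w_j^{\nu_B}$ for $j\in B$. Then $W^\ell$ is normalised, $\max_jv_j(W^\ell)\le K$, and

$$\mathbb E\,PW^0=\sum_\nu\lambda_\nu Pw^\nu,\qquad\mathbb E\,PW^r=Pw^\lambda.$$

Independence and the superadditivity of $x\mapsto e^{2x}-1$ on $[0,\infty)$ give

$$\mathbb Ee^{2v(W^\ell)}\le\exp\Big(\sum_\nu\lambda_\nu\sum_B\big(e^{2v(w^\nu_B)}-1\big)\Big)\le\exp(e^{2K}). \tag{A5}$$

Let $S=S_{\ell+1}$. The tuples $W^\ell_S$ and $W^{\ell+1}_S$ have the same law, since both use independent indices on the sets $B\cap S$. The same holds for $S^c$. By (A3) and (A5),

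$$|\mathbb EU(W^{\ell+1})-\mathbb EU(W^\ell)|\le C\varepsilon.$$

Sum over $\ell$, and apply (A4) and (A5) at $\ell=0$ and $\ell=r$. □

For $f\in C(\Omega)$, let $f^{[j]}(x_j)$ be the result of integrating out all the other variables against $Q$. Define the additive projection

$$Lf(x)=\sum_j\big(f^{[j]}(x_j)-Qf\big).$$

It is continuous and satisfies $Q(Lf)=0$. For a normalised tuple, $Lw=\sum_j(w_j-1)$.

**Lemma A3.** *Assume (H) and $K\ge1$, and let $\delta$ be sufficiently small in terms of $K$. For $w\in\mathcal W_K$ and $0<\eta\le1$,*

$$\big|(P-Q)e^{\eta Lw}-\eta(Pw-1)\big|\le C(\eta^2\delta+\delta^2+\varepsilon\log k).$$

**Proof.** Write $v_j=v_j(w)$ and $\kappa=e^\eta-1-\eta\in[\eta^2/2,\eta^2]$. The numbers $a_n=\eta^n/(\kappa\,n!)$, $n\ge2$, sum to one and satisfy $a_n\le2/n!$. Put $h_j=\sum_{n\ge2}a_nw_j^n$. Then

$$\|h_j\|\le\sum_na_n(1+v_j)^n\le1+Cv_j.$$

Since $Q_jw_j=1$, we have $Q_j|w_j-1|^2=Q_j|w_j|^2-1\le(2+K)v_j$. For $|z|\le1+K$, Taylor's formula gives

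$$|z^n-1-n(z-1)|\le n^2(1+K)^n|z-1|^2.$$

Therefore $|Q_jh_j-1|\le Cv_j$. The entries $h'_j=h_j+1-Q_jh_j$ thus form a tuple $h'\in\mathcal W_{K'}$, where $K'\ge K$ depends only on $K$.

Now $e^{\eta Lw}=\prod_jy_j$, where $y_j=e^{-\eta}(1+\eta w_j+\kappa h_j)$. Define $y'_j$ in the same way with $h'_j$ in place of $h_j$. Both have norm at most $1+Cv_j$, and $\|y_j-y'_j\|\le C\eta^2v_j$. Replacing one entry at a time and using (A1), we obtain

$$|(P-Q)y-(P-Q)y'|\le C\eta^2\delta.$$

The tuple $y'$ is a convex combination of the constant tuple $1$, $w$ and $h'$. In particular $Qy'=1$. Lemma A2, applied with $K'$, gives

$$\big|(P-Q)y'-e^{-\eta}\eta(Pw-1)-e^{-\eta}\kappa(Ph'-1)\big|\le C(\delta^2+\varepsilon\log k).$$

The claim follows because $|Pw-1|$ and $|Ph'-1|$ are at most $C\delta$. □

### Appendix A.3. Proof of Theorem 3

The set of tuples $(Q_1,\dots,Q_k)$ of probability measures is weakly compact, and $\rho(P,\bigotimes_jQ_j)$ is lower semicontinuous on it. We may therefore take $Q$ to be a minimiser, so that $\delta=\operatorname{dist}(P)$. Steps 1–3 show that there are $\delta_0,C_0>0$, depending only on $p$, such that under (H),

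$$\operatorname{dist}(P)\le\delta_0\quad\Longrightarrow\quad\operatorname{dist}(P)\le C_0\,\varepsilon\log k. \tag{A6}$$

We may assume $0<\delta\le1/8$. We may also assume $\varepsilon\le\delta/8$, since otherwise $\delta\le12\varepsilon\log k$.

**Step 1. First-order optimality.** Let

$$\mathcal G^*=\{cg:\ |c|=1,\ g\in\mathcal G,\ \Re(P-Q)(cg)\ge\delta/2\}.$$

This set is nonempty. We claim that for each $\theta>0$, some finite convex combination $h$ of its elements satisfies $\Re Lh<\theta$ everywhere on $\Omega$.

Otherwise, the convex set of these functions $\Re Lh$ is disjoint from the open convex set $\{f\in C(\Omega,\mathbb R):\max f<\theta\}$. A separating functional is bounded above on the latter set and is therefore positive. By the Hahn–Banach and Riesz theorems, there is then a probability measure $R$ with $\Re R(Lh)\ge\theta$ for all $h\in\mathcal G^*$.

Let $R_j$ be its marginals, and put $Q^s=\bigotimes_j((1-s)Q_j+sR_j)$. For fixed $k$, as $s\downarrow0$,

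$$Q^sh=Qh+sR(Lh)+O(s^2),$$

uniformly over $|h|\le1$. Treating the functions $cg$ inside and outside $\mathcal G^*$ separately gives

$$\rho(P,Q^s)\le\max\{\delta-s\theta+O(s^2),\ \delta/2+O(s)\}<\delta$$

for small $s>0$. This contradicts minimality and proves the claim.

**Step 2. Nearly extremal tests have bounded weight.** Let $cg\in\mathcal G^*$. Put $b_j=1-|Q_jg_j|\in[0,1]$, $b(S)=\sum_{j\in S}b_j$ and $b=b([k])$. For $S\in\mathcal S$,

$$\delta/2\le|Pg-Qg|\le\varepsilon+\delta^2+\delta\big(|Qg_S|+|Qg_{S^c}|\big).$$

Thus $e^{-b(S)}+e^{-b(S^c)}\ge1/4$, so $\min\{b(S),b(S^c)\}\le\log8<3$. Averaging over $\mu$, we get

$$3b\ge\sum_S\mu(S)\,b(S)b(S^c)\ge p\sum_{j<l}b_jb_l\ge\frac p2(b^2-b).$$

Hence $b\le b_0:=1+6/p$.

If $b_j\le1/2$, write $g_j=(Q_jg_j)w_j$. Then $Q_jw_j=1$ and $\|w_j\|\le1+2b_j$. There are at most $2b_0$ other indices. For each of them, write

$$g_j=w_j+(Q_jg_j-1)\cdot1,\qquad w_j=g_j+1-Q_jg_j.$$

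Here $Q_jw_j=1$ and $\|w_j\|\le5/2\le1+3b_j$.

Set $K=3b_0$ and $M=3^{2b_0}$. Expanding the product expresses $cg$ as a linear combination of products from $\mathcal W_K$, with coefficients of total modulus at most $M$.

Apply this to $h/M$, with $h$ from Step 1. For every $\theta>0$, we obtain finitely many $w^\nu\in\mathcal W_K$ and coefficients $c_\nu=\alpha_\nu+i\beta_\nu$, with $\sum_\nu|c_\nu|\le1$, such that $T=\Re\sum_\nu c_\nu\prod_jw^\nu_j$ satisfies

$$(P-Q)T\ge\frac{\delta}{2M},\qquad LT\le\theta\ \text{ on }\Omega. \tag{A7}$$

The constants $K$ and $M$ depend only on $p$.

**Step 3. Positivity.** For $s,t\in[-1,1]$, put

$$\lambda_\nu^\pm=\frac{2|c_\nu|+s\alpha_\nu\pm t\beta_\nu}{8}.$$

These numbers are nonnegative and sum to at most $3/4$. Give weight $\lambda_\nu^+$ to $w^\nu$, weight $\lambda^-_\nu$ to its conjugate, and the remaining weight to the constant tuple $1$. Let $w^{s,t}\in\mathcal W_K$ be the entrywise average.

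For any complex numbers $z_\nu$,

$$\sum_\nu(\lambda^+_\nu z_\nu+\lambda^-_\nu\bar z_\nu)=Z_0+sZ_1+itZ_2,$$

where $Z_0=\frac12\sum|c_\nu|\Re z_\nu$, $Z_1=\frac14\sum\alpha_\nu\Re z_\nu$ and $Z_2=\frac14\sum\beta_\nu\Im z_\nu$ are real. Note that $Z_1-Z_2=\frac14\Re\sum c_\nu z_\nu$.

Taking $z_\nu=Lw^\nu(x)$ gives real functions $H_0,H_1,H_2$ with

$$Lw^{s,t}=H_0+sH_1+itH_2,\qquad H_1-H_2=\tfrac14LT.$$

Taking $z_\nu=Pw^\nu-1$ gives an affine function

$$\Lambda(s,t)=\Lambda_0+s\Lambda_1+it\Lambda_2,\qquad\Lambda_1-\Lambda_2=\tfrac14(P-Q)T.$$

For $0<\eta\le1$, let $F(s,t)=(P-Q)\exp(\eta Lw^{s,t})$. If $\delta_0$ is small enough, Lemma A2 compares $Pw^{s,t}-1$ with $\Lambda(s,t)$, and Lemma A3 then gives

$$\sup_{s,t}|F-\eta\Lambda|\le C(\eta^2\delta+\delta^2+\varepsilon\log k). \tag{A8}$$

Let $\tau(s)=1-|s|$. For smooth $f$, define

$$J[f]=\int_{-1}^1\!\int_{-1}^1\tau(s)\tau(t)\,(\partial_s+i\partial_t)f\,ds\,dt.$$

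Integration by parts gives $|J[f]|\le4\sup|f|$. By (A7),

$$J[\eta\Lambda]=\eta(\Lambda_1-\Lambda_2)\ge\frac{\eta\delta}{8M}.$$

On the other hand, $J[F]=\frac\eta4(P-Q)(N\cdot LT)$, where

$$N=\iint\tau(s)\tau(t)e^{\eta Lw^{s,t}}ds\,dt=e^{\eta H_0}\Big(\int_{-1}^1\tau(s)e^{\eta sH_1}ds\Big)\Big(\frac{\sin(\eta H_2/2)}{\eta H_2/2}\Big)^2.$$

The last expression shows that $N\ge0$. Since $\Re Lw^{s,t}\le v(w^{s,t})\le K$, we also have $N\le e^K$. By (A7), $P(N\cdot LT)\le\theta e^K$. Because $Q(LT)=0$,

$$-Q(N\cdot LT)\le e^KQ\big((LT)_-\big)=e^KQ\big((LT)_+\big)\le\theta e^K.$$

Thus $J[F]\le\eta\theta e^K/2$. Combine the bounds on $J[F]$ and $J[\eta\Lambda]$ with (A8), whose constant does not depend on $\theta$. Letting $\theta\downarrow0$, we obtain

$$\frac{\eta\delta}{8M}\le C_1(\eta^2\delta+\delta^2+\varepsilon\log k)$$

for some $C_1=C_1(p)\ge1$. Choose $\eta=1/(32MC_1)$ and require $\delta_0\le\eta^2$. The first two terms on the right then total at most $\eta\delta/(16M)$. This proves (A6).

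**Step 4. Removing the smallness assumption.** Fix $x^0\in\Omega$. Let $P^s$ be the law obtained from $P$ by replacing each coordinate $x_j$ by $x^0_j$, independently, with probability $1-s$. Then

$$P^sg=P\prod_j\big(sg_j+(1-s)g_j(x_j^0)\big).$$

Each factor has norm at most one, so by (A1) every $P^s$ satisfies (H). Also $\rho(P^s,P^{s'})\le2k|s-s'|$. The function $s\mapsto\operatorname{dist}(P^s)$ is therefore continuous, and it vanishes at $s=0$.

If $C_0\varepsilon\log k<\delta_0$, then by (A6) this function avoids the interval $(C_0\varepsilon\log k,\delta_0]$. Hence $\operatorname{dist}(P)=\operatorname{dist}(P^1)\le C_0\varepsilon\log k$. Otherwise, $\operatorname{dist}(P)\le2\le(2C_0/\delta_0)\varepsilon\log k$. □

### Appendix A.4. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The lower bound was proved in Appendix A.1. Put $\delta=C_p(\log k)\mathrm{UFDM}_\mu(X)$, with the constant of Theorem 3. We show that $\operatorname{dist}(X)\le2\delta$, and may assume $\delta<1$.

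For $N=n!$, apply Theorem 3 to $X$ modulo $N$, using the characters of the tori $(\mathbb R/N\mathbb Z)^{d_j}$. Reduction modulo $N$ does not increase any $D_S$. We obtain a product law $Q^N=\bigotimes_jQ_j^N$ on $[-N/2,N/2)^d$ whose CF is within $\delta$ of $\phi$ on $(2\pi/N)\mathbb Z^d$. Along a subsequence, each $Q_j^N$ converges vaguely to a measure $Q_j$ of mass at most one.

Let $h_R(x)=\prod_{l=1}^d(1-|x^{(l)}|/R)_+$, where the $x^{(l)}$ are the scalar coordinates. For $N>2R$, its $N$-periodisation $h_R^N$ has nonnegative Fourier coefficients summing to one. Thus, for $\gamma\in2\pi\mathbb Q^d$ and large $n$,

$$\Big|\mathbb E\,h_R^N(X)e^{i\gamma^TX}-\int h_R(x)e^{i\gamma^Tx}\,dQ^N(x)\Big|\le\delta.$$

Let $n\to\infty$ along the subsequence, and then let $R\to\infty$. The Fourier transform of $\bigotimes_jQ_j$ is within $\delta$ of $\phi$ on a dense set, and hence everywhere. Evaluating at $\gamma=0$ shows that $\bigotimes_jQ_j$ has mass at least $1-\delta$. Normalising each factor therefore changes the transform by at most $\delta$. □

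**Proof of Corollary 1.** *Part 1.* Draw $r=\lceil16\log k\rceil$ independent uniform cuts. By Hoeffding's inequality, a given pair is separated fewer than $r/4$ times with probability at most $e^{-r/8}\le k^{-2}$. So the list is $1/4$-separating with probability greater than $1/2$.

With fewer than $\log_2k$ cuts, some pair $j,l$ is never separated. Let $X_j=X_l$ be a nondegenerate scalar variable and let the other blocks be constant. Then $\mathrm{UFDM}_\mu(X)=0<\operatorname{dist}(X)$.

*Part 2.* We may assume $q>0$ and $\operatorname{dist}(X)>0$. Put $c_q=1/(2C_{1/2-q})$. Suppose that the event $\{D_S<c_q\operatorname{dist}(X)/\log k\}$ has probability greater than $1-q$. The uniform distribution conditioned on it is $(1/2-q)$-separating. Theorem 1 then gives $\operatorname{dist}(X)\le\operatorname{dist}(X)/2$, a contradiction. □

### Appendix A.5. Proofs of Theorem 2 and Corollary 2

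**Proof of Theorem 2.** Let $m=\lfloor\sqrt k\rfloor$, so that $m\ge k^{1/3}$, and let $\theta=1-\varepsilon$. Arrange $m^2$ of the variables in an $m\times m$ array, and give each remaining variable a row of its own. Take

$$\phi(\gamma)=\exp\Big(-\sum_a\Big(\sum_b\gamma_{ab}^2\Big)^{\theta}\Big). \tag{A9}$$

This is the CF of $X_{ab}=\sqrt{2Z_a}\,G_{ab}$. Here the $G_{ab}$ are standard Gaussian, the $Z_a$ are positive stable with $\mathbb Ee^{-sZ_a}=e^{-s^\theta}$, and all are independent.

For $x,y\ge0$, we have $(x+y)^\theta\le x^\theta+y^\theta\le2^\varepsilon(x+y)^\theta$. Writing $\phi(\gamma)=e^{-A}$, every cut therefore satisfies

$$0\le\phi(\gamma)-\phi(\gamma_S)\phi(\gamma_{S^c})\le e^{-A}-e^{-2^\varepsilon A}\le(2^\varepsilon-1)Ae^{-A}\le\varepsilon.$$

Let $\gamma^a$ equal $m^{-1/2}$ on row $a$ of the array and zero elsewhere. Define $\tilde\gamma^b$ similarly for column $b$. Then $\phi(\gamma^a)=e^{-1}$ and $\phi(\tilde\gamma^b)=e^{-m^\varepsilon}$. Every product law $Q$ satisfies

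$$\prod_{a=1}^m\phi_Q(\gamma^a)=\prod_{b=1}^m\phi_Q(\tilde\gamma^b).$$

So $|\phi_Q(\gamma^a)|\le|\phi_Q(\tilde\gamma^b)|$ for some $a,b$. Using $m^\varepsilon\ge1+\varepsilon\log m$, we obtain

$$\rho(P,Q)\ge\frac{e^{-1}-e^{-m^\varepsilon}}2\ge\frac{1-e^{-\varepsilon\log m}}{2e}\ge\frac1{30}\min\{1,\varepsilon\log k\}.\qquad\square$$

**Proof of Corollary 2.** Part 2 is Theorem 3 with $\mathcal G_j$ the set of all indicators, since then $D_S\le\alpha(X_S,X_{S^c})$.

For Part 1, let $F$ be the distribution function and let $\delta$ be the right-hand side of (4). We may assume $\delta<1$. Round each coordinate up to the grid $\{l2^{-n}:l\in\mathbb Z,\ |l|\le4^n\}\cup\{\infty\}$, which does not increase any $D_S$, and apply Theorem 3.

Take a diagonal subsequence converging at all dyadic rationals, and then take right limits. This gives nondecreasing right-continuous functions $F_j:\mathbb R\to[0,1]$ with $|F-\prod_jF_j|\le\delta$. In particular, $\prod_jF_j(+\infty)\ge1-\delta$.

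Replace $F_j$ by the distribution function $\mathbf 1_{[-R,\infty)}F_j/F_j(+\infty)$. The error is then at most $2\delta+\Pr(\min_jX_j\le-R)$. Letting $R\to\infty$ proves (4) with the constant doubled.

For sharpness, let the $X_{ab}\in\{0,1\}$ be conditionally independent given $(Z_a)$, with $\Pr(X_{ab}=0\mid Z)=e^{-Z_a/m}$. If some $t_{ab}<0$, then $F(t)=0$ and the factorisation across every cut is exact. Otherwise, $F(t)$ equals (A9) at $\gamma_{ab}=m^{-1/2}\mathbf 1\{t_{ab}<1\}$. Both calculations in the proof of Theorem 2 apply unchanged. □

### Appendix A.6. Proof of Proposition 1

The statistic $M_n$ is $\mathrm{UFDM}_\mu$ of the empirical law convolved with $N(0,\sigma^2I)$. We apply Theorem 1 to that law. Since $\operatorname{dist}$ is $1$-Lipschitz with respect to $\rho$, it remains to show that this law is within $e_n$ of the law of $X^\sigma$.

The replacements change $\phi_n$ by at most $2\zeta$. For the original sample, let

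$$Y=\sup_\gamma e^{-\sigma^2\|\gamma\|^2/2}|\phi_n(\gamma)-\phi(\gamma)|.$$

We bound $Y$ by a net argument, as in [1, Theorem 3], and may assume $\mathbb E\|X\|>0$. Outside the ball of radius $\sigma^{-1}\sqrt{\log n}$, the weighted difference is at most $2/\sqrt n$. The ball has a net of mesh $1/(\sqrt n\,\mathbb E\|X\|)$ with at most $(1+2n\mathbb E\|X\|/\sigma)^d$ points. The Lipschitz constant of $\phi_n-\phi$ has mean at most $2\mathbb E\|X\|$. Hoeffding's inequality on the net therefore gives

$$\mathbb EY\le C\sqrt{d\log(2+n\mathbb E\|X\|/\sigma)/n}.$$

Changing one observation changes $Y$ by at most $2/n$. By McDiarmid's inequality, $Y\le\mathbb EY+\sqrt{2\log(1/\beta)/n}$ with probability at least $1-\beta$. □
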